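# Training OOD Detectors for Changing Habitats

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-distribution (OOD) detector can be trained on unlabeled wild data, a mixture of in-distribution (ID) inputs and outliers. Known optimality guarantees assume that the outliers met at test time are distributed like those in the wild data. We determine the cost of dropping this assumption. Suppose the test outliers form a share $\rho$ of the wild outliers, and some detector in a VC class catches them while rejecting at most a fraction $a$ of ID data. With an ID rejection budget $\alpha\ge a$, the minimax fraction of missed outliers is exactly
$$\frac{1-\rho}{\rho}\cdot\frac{1-\sqrt{1-a/\alpha}}{1+\sqrt{1-a/\alpha}}\qquad\text{for }\rho\ge 1-\sqrt{1-a/\alpha}.$$
One detector attains this value, up to sampling error, for all $\rho$ and $a$ at once. It is learned from wild data with an unknown mixing ratio. The same detector is minimax within a factor $1/(1-2\alpha)$ for every law of the density ratio between wild and test outliers. Our key idea is to maximize the expected logarithm of the detection probability over weighted votes.

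## 1 Introduction

A deployed classifier sees many unlabeled inputs, some of which are OOD. Katz-Samuels et al. (2022) turn these inputs into training data. Their method, WOODS, flags as many wild inputs as possible subject to a budget on rejected ID inputs. Building on Blanchard et al. (2010), they show that this asymptotically matches training on clean outliers.

That guarantee covers the *stationary* setting, in which test outliers and wild outliers have the same distribution. The authors also define a *non-stationary* setting and study it experimentally. There their objective has a weakness. Wild outliers come in many kinds, and maximizing the average detection rate can spend the whole budget on one of them. A kind that makes up 49% of the wild outliers, and is perfectly separable from the ID data, can be missed entirely. Protecting a prescribed neighborhood of the wild outlier distribution is awkward too. It requires choosing a divergence and a radius, and the center is not identifiable from wild data.

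> **Question.** How well can a detector trained once on wild data do against every test-time outlier distribution? Must it know the type or size of the shift in advance?

We compute the worst-case value and show that advance knowledge of the shift's severity is worth almost nothing. Our **key contributions** are as follows:

- We find the exact minimax miss rate when the test outliers are a subpopulation of the wild outliers. For arbitrary shifts we find it within a factor $1/(1-2\alpha)$. The lower bounds hold for halfspaces in $\mathbb R^3$, even with unlimited clean outliers.
- We learn one detector that meets all these bounds, for any VC class and without knowing the mixing ratio $\pi$. Its sampling error has the order $\pi^{-1}N^{-1/2}$ of the stationary bound, up to a logarithm. A second algorithm is efficient given a weighted risk minimization oracle.
- We show that maximizing average power is suboptimal here, even over all measurable detectors.

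## 2 Problem Setup

**ID and Wild Data.** We observe independent i.i.d. samples from $\mathbb P_{\rm in}$ and from
$$\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out}.$$
The ratio $\pi\in(0,1]$ is unknown. The distributions $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$ are arbitrary and may overlap.

**Detectors.** A detector is a measurable map $g:\mathcal X\to[0,1]$ giving the probability of declaring an input OOD. It must satisfy $\mathbb E_{\rm in}g\le\alpha$, where $\alpha\in(0,1/5]$ throughout. Its miss rate on a test outlier distribution $Q$ is
$$\mathrm{FPR}_Q(g):=\mathbb E_Q(1-g).$$
We fix a class $\mathcal H$ of $\{0,1\}$-valued base detectors with VC dimension $d\ge1$, under the usual measurability conventions. A *vote* is a nonnegative linear combination of base detectors. The ID classifier is left as pre-trained, so its accuracy is unaffected.

**Test-time Outliers.** We describe $Q$ in three ways.

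- $Q$ is *$a$-detectable* if some $h\in\mathcal H$ has $\mathbb E_Qh=1$ and $\mathbb E_{\rm in}h\le a$.
- $Q$ has *share* $\rho\in(0,1]$ if $\rho Q\le\mathbb P_{\rm out}$.
- Let $r$ be the density with respect to $Q$ of the $Q$-absolutely continuous part of $\mathbb P_{\rm out}$. The *profile* of $Q$ is the law $\nu$ of $r$ under $Q$.

A profile is a law on $[0,\infty)$ with mean at most one. It determines every $f$-divergence between $Q$ and $\mathbb P_{\rm out}$. Share $\rho$ means that $r\ge\rho$, and mass at $r=0$ represents outliers absent from the wild outlier distribution.

**Goal.** With no data from $Q$, we want one detector with small $\mathrm{FPR}_Q$ for all $Q$ simultaneously.

## 3 Method: Out-of-distribution Learning via Log Power

We first give the objective and the matching bounds (Section 3.1). We then show how to learn the detector from wild data (Section 3.2).

### 3.1 Learning Objective

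**Objective Overview.** We replace the average power $\mathbb E_{\rm out}g$ by its logarithmic counterpart:
$$\sup_{S\text{ a vote}}\ \mathbb E_{\rm out}\log\min\{1,S\}\qquad\text{s.t.}\quad\mathbb E_{\rm in}S\le\alpha. \tag{1}$$
The detector is $g=\min\{1,S\}$. Under the logarithm, neglecting any group of outliers is costly. Program (1) motivates our algorithms, which enforce a truncated form of its first-order condition.

**The Minimax Value.** For $a\in[0,\alpha]$, put
$$\beta=\frac a\alpha,\qquad \zeta=\frac1{1+\sqrt{1-\beta}},\qquad \kappa=\beta\zeta^2=\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}}.$$
Then $\zeta\in[1/2,1]$ and $1-2\zeta+\beta\zeta^2=0$. Hence
$$G(z)=\begin{cases}1-2\sqrt z,&0\le z\le\zeta^2,\\-\beta z,&z\ge\zeta^2\end{cases}$$
is continuous, convex and nonincreasing. Define
$$V(\nu,\beta,\varepsilon)=\inf_{\lambda\ge0}\big\{(\beta+\varepsilon)\lambda+\mathbb E_{r\sim\nu}G(\lambda r)\big\}. \tag{2}$$
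As $\varepsilon\downarrow0$, this decreases to $V(\nu,\beta):=V(\nu,\beta,0)$.

Suppose that $r\equiv\rho$ and $\varepsilon=0$, and write $\lambda=s^2/\rho$. The expression in (2) equals $1-2s+\beta s^2/\rho$ for $s\le\zeta$ and is nondecreasing afterwards. Its minimizer is $s=\min\{\rho/\beta,\zeta\}$, and its value is
$$v(\rho,\beta)=\begin{cases}\kappa\,(1-\rho)/\rho,&\rho\ge1-\sqrt{1-\beta},\\1-\rho/\beta,&\text{otherwise.}\end{cases} \tag{3}$$

**Proposition 3.1.** *There is a universal constant $C$ with the following property. For $N\ge1$ and $\delta\in(0,1)$, let*
$$\Delta=\frac{d\ln(2N)+\ln(2/\delta)}N,\qquad \varepsilon=\varepsilon(a)=\frac{C}{\alpha\pi}\big(\sqrt{a\Delta}+\Delta\big).$$
*Algorithm 1 takes $\mathcal H$, $\alpha$, $\delta$, $3N$ ID points and $2N$ wild points. With probability at least $1-\delta$, its output satisfies $\mathbb E_{\rm in}\hat g\le\alpha$, and the following hold for all $a\in[0,\alpha]$ and all $Q$.*

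1. *If $Q$ is $a$-detectable with profile $\nu$, then*
$$\mathrm{FPR}_Q(\hat g)\le\frac{1-\alpha}{1-2\alpha}\,V(\nu,\beta,\varepsilon).$$
2. *If $Q$ is $a$-detectable with share $\rho\ge3a$, then*
$$\mathrm{FPR}_Q(\hat g)\le v(\rho,\beta)+\frac\varepsilon\rho.$$
3. *If $Q$ has share $\rho$, then for every $h\in\mathcal H$ with $\mathbb E_{\rm in}h\le a$,*
$$\mathrm{FPR}_Q(\hat g)\le(1+\kappa)\,\mathrm{FPR}_Q(h)+\kappa\,\frac{1-\rho}\rho+\frac\varepsilon\rho.$$

**Proposition 3.2.** *Let $\mathcal H$ be the halfspaces of $\mathbb R^3$. Fix $a\in[0,\alpha]$ and a law $\nu$ on $[0,\infty)$ with mean at most one. There exist $\mathbb P_{\rm in}$, $\mathbb P_{\rm out}$ and $a$-detectable distributions $Q_\omega$ with profile $\nu$, indexed by a uniform angle $\omega$, such that every detector with $\mathbb E_{\rm in}g\le\alpha$ has*
$$\mathbb E_\omega\,\mathrm{FPR}_{Q_\omega}(g)\ge(1-\alpha)\,V(\nu,\beta).$$
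*If $\nu$ is the point mass at $\rho>0$ and $\rho\ge a$, the right side can be replaced by $v(\rho,\beta)$.*

All proofs are in the Appendix. The two propositions show that $v(\rho,\beta)$ is the exact minimax miss rate for $\rho\ge3a$. By part 3, it is also exact throughout the first case of (3).

For a general profile, the bounds differ by the factor $1/(1-2\alpha)$ as $N\to\infty$. This is about $1.11$ at the customary $\alpha=0.05$. The detector in Proposition 3.2 may depend on $\mathbb P_{\rm in}$, $\mathbb P_{\rm out}$, $\pi$, $a$ and the entire profile, while Algorithm 1 is told none of these. For example, $G(z)\le1/(27z)$, so
$$V(\nu,\beta,\varepsilon)\le2\sqrt{(\beta+\varepsilon)\big(1+\chi^2(Q\,\|\,\mathbb P_{\rm out})\big)/27}.$$

Two consequences are worth noting. A perfectly separable subpopulation ($a=0$) is missed with probability $\tilde O(d/(\alpha\rho\pi N))$, whatever else the wild data contains. Part 3 also bounds the effect of poisoning. If an attacker adds to the wild distribution $k$ times the mass of the genuine outliers, then $\rho=1/(1+k)$ and the middle term is $\kappa k$.

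### 3.2 Learning from Wild Data

WOODS can substitute $\mathbb P_{\rm wild}$ for $\mathbb P_{\rm out}$ because a tight constraint fixes the ID contribution to a linear objective. This fails for (1), since $\mathbb E_{\rm in}g$ does not determine $\mathbb E_{\rm in}\log g$. We use a sign property instead.

**A Certificate.** Let $\alpha'=\alpha/(1-\alpha)\le1/4$. A *marked detector* is a pair $(g,u)$ of $[0,1]$-valued functions with $u=1$ wherever $g<1$. For $h\in\mathcal H$ and $b\ge0$, define
$$X_{h,b}=u\left(\frac{\alpha h}{\max\{g,\alpha'\}}-b\right). \tag{4}$$
Apart from the floor $\alpha'$, the inequality $\mathbb E_{\rm out}X_{h,b}\le0$ with $b=\mathbb E_{\rm in}h$ says that shifting budget to $h$ does not improve (1).

The floor makes the same inequality hold automatically under $\mathbb P_{\rm in}$. It therefore suffices to verify it under $\mathbb P_{\rm wild}-(1-p)\mathbb P_{\rm in}$ for some $p\le\pi$. We can achieve it at $p=\pi$, so we choose the smallest $p$ at which we succeed.

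**Algorithm 1** (log-power vote)

1. Use $N$ ID points and $N$ wild points to form $\mathcal H'\subseteq\mathcal H$, with one representative for each labeling of these points.
2. Let $\Lambda=\{2^{-j}:3\le j\le3+\lceil\log_2N\rceil\}$ and $\ell=\ln(8N|\mathcal H'||\Lambda|/\delta)$.
3. Let $m_h$ be the mean of $h\in\mathcal H'$ on $N$ new ID points. Set $b_h=\min\{1,\ m_h+\sqrt{2m_h\ell/N}+2\ell/N\}$.
4. Call the remaining ID and wild points $x_t$ and $\tilde x_t$. For each $p\in\{1/N,2/N,\dots,1\}$, start from $w_1\equiv1$ on $\mathcal H'\times\Lambda$. For $t=1,\dots,N$:
   - Set $c_t(h)=\sum_{\eta\in\Lambda}\eta\,w_t(h,\eta)$ and $S_t=\alpha\sum_hc_t(h)h\big/\sum_hc_t(h)b_h$.
   - Set $g_t=\min\{1,S_t\}$ and $u_t=\mathbf 1\{S_t<1\}$, and let $X^t_{h,b}$ be given by (4).
   - Set $Y_t(h)=X^t_{h,b_h}(\tilde x_t)-(1-p)X^t_{h,b_h}(x_t)$.
   - Update $w_{t+1}(h,\eta)=w_t(h,\eta)\,(1+\eta Y_t(h))$.
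5. A run *passes* if $\sum_{h,\eta}w_{N+1}(h,\eta)\le e^\ell$. Return $\hat g=\min\{1,\frac1N\sum_tS_t\}$ from the passing run with the smallest $p$. If none passes, return $\hat g\equiv\alpha$.

**Adaptation to an Optimization Oracle.** Algorithm 1 enumerates $N^{O(d)}$ base detectors. Boosting avoids this at a polynomial cost in samples. A *weighted ERM oracle* takes points $z_i$ with real weights $c_i$ and returns a maximizer of $\sum_ic_ih(z_i)$ over $\mathcal H$. This is a reweighted Lagrangian form of the WOODS detection problem.

**Proposition 3.3.** *Let $\xi\le\alpha^2$ be the reciprocal of a positive integer. The conclusions of Proposition 3.1 hold with $\varepsilon=8\xi/(\alpha\pi)$ for an algorithm that does not know $\pi$ and makes $O(\xi^{-4}\ln(1/\alpha))$ oracle calls. Its sample size and remaining running time are polynomial in $d$, $1/\xi$ and $\ln(1/\delta)$.*

## 4 Comparison with Power Maximization

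Program (1) changes both the objective and the class of detectors. Neither change suffices alone.

**Proposition 4.1.** *Let $\mathcal H$ be the closed half-lines of $\mathbb R$.*

1. *For every $\rho<1/2$ there are $\mathbb P_{\rm in}$, $\mathbb P_{\rm out}$ and two $0$-detectable distributions with share $\rho$ such that the following holds. For every $\pi$, the maximizer of $\mathbb E_{\rm wild}h$ over $h\in\mathcal H$ with $\mathbb E_{\rm in}h\le\alpha$ has miss rate $1$ on one of them. Every feasible convex combination of half-lines has miss rate at least $(1-\alpha)/2$ on one of them.*
2. *Let $a\in(0,\alpha]$, $\rho\in(0,1)$ and $0\le q<\min\{1,\beta(1-\rho)/\rho\}$. There are $\mathbb P_{\rm in}$, $\mathbb P_{\rm out}$ and an $a$-detectable $Q$ with share $\rho$ on which the most powerful level-$\alpha$ detector against $\mathbb P_{\rm out}$ has miss rate $q$.*

Since $\beta/\kappa=(1+\sqrt{1-\beta})^2$, even the Neyman–Pearson test can lose a factor approaching four. In particular, minimax robustness is incompatible with exact stationary optimality. For our detector the loss is bounded: part 3 of Proposition 3.1 with $\rho=1$ gives at most twice the best stationary miss rate in $\mathcal H$, plus $\varepsilon$.

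| Method | $\rho=0.05$ | $\rho=0.1$ | $\rho=0.2$ | $\rho=0.4$ |
|---|---|---|---|---|
| WOODS 0/1 objective over $\mathcal H$ | 100 | 100 | 100 | 100 |
| Neyman–Pearson test | 100 | $\ge90$ | $\ge40$ | $\ge15$ |
| Log-power vote (minimax) | **50.0** | **23.7** | **10.5** | **4.0** |

*Table 1. Worst-case miss rate (%) with unlimited data, for $\alpha=0.05$ and $a=0.005$. The entries are computed from the propositions.*

## 5 Related Work

**OOD Detection with Wild Data.** Blanchard et al. (2010) and Katz-Samuels et al. (2022) prove stationary guarantees. Later work adds covariate shift (Bai et al., 2023) or filters outliers from the wild sample (Du et al., 2024; Abbas et al., 2025). To our knowledge, none of this work gives a minimax value for the non-stationary setting.

**Shifted Outliers.** Kalan and Kpotufe (2024) derive rates for outlier transfer with labeled outliers, in terms of a transfer exponent. Wang et al. (2023) minimize a worst-case regret over synthesized outlier distributions. Distributionally robust learning (Duchi and Namkoong, 2021) fixes a divergence and a radius.

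The closest algorithmic precedent is the iterative rejection method of Goldwasser et al. (2020). We regard a bound of order $\beta/\rho$, given clean outliers, as implicit in that idea. The exact value, the treatment of all profiles, and the attainment of both at unknown $\pi$ are new.

**Logarithmic Objectives.** The objective in (1) is a capped Nash product. At $a=\alpha$, formula (3) gives power $\rho$, which is the average fair share property of Aziz et al. (2017). That one log-optimal solution can solve many games goes back to Bell and Cover (1988). Larsson et al. (2025) study log-optimal e-variables, and Koning (2024) studies tests that optimize general utilities, including capped ones. These works take the underlying distributions as known.

**Robust and Online Learning.** Randomized hypotheses improve the optimal error under adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026; Klivans et al., 2026). Those results concern classification error, with no ID budget. Our algorithms borrow several known tools: the multiplicative update of Cesa-Bianchi et al. (2007), mixtures of learning rates (Koolen and van Erven, 2015), best-response dynamics (Haghtalab et al., 2023), signed risk estimates (du Plessis et al., 2015), and Frank–Wolfe steps.

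## 6 Conclusion

We determined the worst-case cost of non-stationarity for OOD detection with wild data. One log-power vote is asymptotically minimax for subpopulations and nearly so for every shift profile. The factor $1/(1-2\alpha)$ for general profiles remains open. We do not claim that the sampling term or the coefficient $1+\kappa$ is optimal, and we have not evaluated the method on deep networks.

## A Proof of Proposition 3.1

Below, $C$ denotes universal constants that may change from line to line. We use three standard facts (Blumer et al., 1989; Boucheron et al., 2005).

- **(F1)** The class $\mathcal H$ induces at most $(k+1)^d$ labelings of $k$ points.
- **(F2)** With probability at least $1-\delta/8$, any two members of $\mathcal H$ that agree on $N$ i.i.d. points disagree on a set of probability at most $C\Delta$.
- **(F3)** Fix $F:\mathcal X\to[0,1]$. With probability at least $1-\delta$, the means of $hF$ on $N$ i.i.d. points are within $C\sqrt{(d+\ln(1/\delta))/N}$ of their expectations, for all $h\in\mathcal H$.

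We first show that the certificate implies all three bounds.

**Lemma A.1.** *Let $(g_t,u_t)_{t\le T}$ be marked detectors, and let $\hat g\ge\frac1T\sum_tg_t$ be a detector. Fix $a\in[0,\alpha]$ and $\varepsilon\ge0$. Suppose that*
$$\frac1T\sum_t\mathbb E_{\rm out}X^t_{h,a}\le\alpha\varepsilon\qquad\text{for all }h\in\mathcal H\text{ with }\mathbb E_{\rm in}h\le a. \tag{5}$$
*Then parts 1–3 of Proposition 3.1 hold for this $a$ and $\varepsilon$.*

*Proof.* We claim that for $z\ge0$ and $0<s\le1$,
$$G(z)\ge\max\{1-s-z/s,\ -\beta z\}. \tag{6}$$
For $z\le1$ we have $G(z)=\max\{1-2\sqrt z,-\beta z\}$, and $s+z/s\ge2\sqrt z$. For $z\ge1$ we have
$$1-s-z/s=-z+(1-s)(1-z/s)\le-z\le-\beta z=G(z).$$
This proves (6).

Let $h$ witness that $Q$ is $a$-detectable, and write $s_t=\max\{g_t,\alpha'\}$. Dividing (5) by $\alpha$ and adding $\beta$ gives
$$\frac1T\sum_t\mathbb E_{\rm out}\Big[\frac{u_th}{s_t}+\beta(1-u_t)\Big]\le\beta+\varepsilon.$$
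The integrand is nonnegative, $\mathbb P_{\rm out}\ge r\cdot Q$, and $h=1$ holds $Q$-almost surely. Therefore
$$\frac1T\sum_t\mathbb E_Q[rR_t]\le\beta+\varepsilon,\qquad R_t:=\frac{u_t}{s_t}+\beta(1-u_t). \tag{7}$$
Average the two inequalities in (6) with weights $u_t$ and $1-u_t$. Since $u_t=1$ wherever $s_t<1$, we obtain
$$1-s_t=u_t(1-s_t)\le G(z)+zR_t. \tag{8}$$

*Part 1.* We have $(1-\alpha')(1-g_t)\le1-s_t$. Put $z=\lambda r$ in (8), take $\mathbb E_Q$, average over $t$, and use (7). This gives
$$(1-\alpha')\,\mathrm{FPR}_Q(\hat g)\le(\beta+\varepsilon)\lambda+\mathbb E_QG(\lambda r).$$
Take the infimum over $\lambda$ and note that $1-\alpha'=(1-2\alpha)/(1-\alpha)$.

*Part 2.* If $z\ge4\alpha'^2$, then (8) holds with $1-g_t$ on the left. Only points with $g_t<\alpha'$ need checking. At those points $R_t=1/\alpha'$, and (6) with $s=2\alpha'$ gives
$$1-g_t-\frac z{\alpha'}\le1-2\alpha'-\frac z{2\alpha'}\le G(z).$$
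Now suppose that $r\ge\rho$. For $s\in[2\alpha',1]$, take $\lambda=s^2/\rho$, so that $\lambda r\ge s^2\ge4\alpha'^2$. Arguing as in part 1, and using that $G$ is nonincreasing,
$$\mathrm{FPR}_Q(\hat g)\le\frac{\beta s^2}\rho+G(s^2)+\frac\varepsilon\rho. \tag{9}$$
We have $\zeta\ge1/2\ge2\alpha'$. If $\rho\ge3a$, then also $\rho/\beta\ge3\alpha\ge2\alpha'$. So $s=\min\{\rho/\beta,\zeta\}$ is admissible, and it gives part 2.

*Part 3.* Let $e=\mathrm{FPR}_Q(h)$. We may assume $e<1$. The conditional law $Q(\cdot\mid h=1)$ is $a$-detectable with share $\rho'=\rho(1-e)$. Applying (9) to it with $s=\zeta$ gives
$$\mathrm{FPR}_Q(\hat g)\le e+(1-e)\Big(\frac{\kappa+\varepsilon}{\rho'}-\kappa\Big)=(1+\kappa)e+\kappa\frac{1-\rho}\rho+\frac\varepsilon\rho.\qquad\square$$

Next we record the sign property. For $p\in[0,1]$ and bounded $X$, define
$$W_p(X):=\mathbb E_{\rm wild}X-(1-p)\mathbb E_{\rm in}X=\pi\,\mathbb E_{\rm out}X+(p-\pi)\,\mathbb E_{\rm in}X. \tag{10}$$

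**Lemma A.2.** *Let $(g,u)$ be a marked detector with $\mathbb E_{\rm in}g\le\alpha$, and let $b\ge\mathbb E_{\rm in}h$. Then $-b\le X_{h,b}\le1$ pointwise, and $\mathbb E_{\rm in}X_{h,b}\le0$.*

*Proof.* The coefficient of $h$ in (4) lies in $[0,\alpha/\alpha']=[0,1-\alpha]$, which gives the pointwise bounds. Since $u\ge1-g$, we have $\mathbb E_{\rm in}u\ge1-\alpha$. Hence $\mathbb E_{\rm in}X_{h,b}\le(1-\alpha)(\mathbb E_{\rm in}h-b)\le0$. $\square$

*Proof of Proposition 3.1.* We verify the ID constraint and (5).

**Step 1: the cover and the ID constraint.** By (F1), $\ell/N\le C\Delta$. By (F2), with probability at least $1-\delta/4$, every $h\in\mathcal H$ and its representative $h'\in\mathcal H'$ satisfy
$$\mathbb P_{\rm in}(h\ne h')\le C\Delta,\qquad\pi\,\mathbb P_{\rm out}(h\ne h')\le\mathbb P_{\rm wild}(h\ne h')\le C\Delta. \tag{11}$$
For $h\in\mathcal H'$ with $P=\mathbb E_{\rm in}h$, the Chernoff and Bernstein inequalities give
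$$-\sqrt{2P\ell/N}\le m_h-P\le\sqrt{2P\ell/N}+\ell/N,$$
except with probability $2e^{-\ell}$. Solving the left inequality for $P$ gives $P\le b_h$. So with probability at least $1-\delta/4$, all $h\in\mathcal H'$ satisfy
$$\mathbb E_{\rm in}h\le b_h\le\mathbb E_{\rm in}h+C\big(\sqrt{\Delta\,\mathbb E_{\rm in}h}+\Delta\big). \tag{12}$$
Condition on the samples used so far, and assume (11) and (12). Then $\mathbb E_{\rm in}S_t\le\alpha$ in every round of every run. Hence $\mathbb E_{\rm in}\hat g\le\alpha$, and Lemma A.2 applies throughout. In particular $|\eta Y_t(h)|\le1/4$, so all weights are positive.

Write $\mathbb E_t$ for expectation given the rounds before $t$. Then $\mathbb E_tY_t(h)=W_p(X^t_{h,b_h})$.

**Step 2: a run with $p$ near $\pi$ passes.** By the definition of $S_t$,
$$\sum_hc_t(h)X^t_{h,b_h}=\Big(\sum_hc_t(h)b_h\Big)\,u_t\Big(\frac{S_t}{\max\{g_t,\alpha'\}}-1\Big)\le0$$
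pointwise, because $S_t=g_t$ wherever $u_t\neq0$. For $p\ge\pi$, (10) shows that $W_p$ is integration against a nonnegative measure. The expected increment $\sum_hc_t(h)\mathbb E_tY_t(h)$ of the total weight is then at most zero.

By Markov's inequality, the run with $p=\lceil N\pi\rceil/N$ fails with probability at most $|\mathcal H'||\Lambda|e^{-\ell}\le\delta/8$. Otherwise the selected run has $p\le\pi+1/N$.

**Step 3: passing implies the certificate on $\mathcal H'$.** Fix $(p,h,\eta)$ and write $Y_t=Y_t(h)$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus
$$\mathbb E_t(1+\eta Y_t)^{-1}\le\exp\big(-\eta\,\mathbb E_tY_t+2\eta^2\,\mathbb E_tY_t^2\big).$$
It follows that
$$\frac1{w_{N+1}(h,\eta)}\exp\Big(\sum_t\big(\eta\,\mathbb E_tY_t-2\eta^2\,\mathbb E_tY_t^2\big)\Big)$$
has expectation at most one. With probability at least $1-\delta/8$, it is at most $e^\ell$ for all $N|\mathcal H'||\Lambda|$ triples. In the selected run $w_{N+1}(h,\eta)\le e^\ell$, so
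$$\sum_t\big(\eta\,\mathbb E_tY_t-2\eta^2\,\mathbb E_tY_t^2\big)\le2\ell. \tag{13}$$

Write $X=X^t_{h,b_h}$ and $\mu_t=\pi\,\mathbb E_{\rm out}X$. Since $\mathbb E_{\rm in}X\in[-1,0]$ and $p\le\pi+1/N$, (10) gives $\mathbb E_tY_t\ge\mu_t-1/N$. Also $X^2\le|X|\le X+2b_h$, so
$$\mathbb E_tY_t^2\le2\,\mathbb E_{\rm wild}X^2+2\,\mathbb E_{\rm in}X^2\le2\mu_t+8b_h.$$
Substituting into (13) gives $\eta(1-4\eta)\sum_t\mu_t\le2\ell+\eta+16\eta^2Nb_h$. As $\eta\le1/8$,
$$\sum_t\mu_t\le4\ell/\eta+2+32\eta Nb_h.$$
The grid $\Lambda$ contains a value within a factor two of $\min\{1/8,\sqrt{\ell/(Nb_h)}\}$. With that value,
$$\frac1N\sum_t\mathbb E_{\rm out}X^t_{h,b_h}\le\frac C\pi\big(\sqrt{b_h\Delta}+\Delta\big)\qquad\text{for all }h\in\mathcal H'. \tag{14}$$

**Step 4: from $\mathcal H'$ to $\mathcal H$.** Let $\mathbb E_{\rm in}h\le a$, and let $h'$ represent $h$. By (11) and (12), $b_{h'}\le a+C(\sqrt{a\Delta}+\Delta)$. Pointwise,
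$$X^t_{h,a}\le X^t_{h',b_{h'}}+\mathbf 1\{h\ne h'\}+(b_{h'}-a)_+.$$
Combining this with (11) and (14) gives (5) with $\varepsilon=\varepsilon(a)$, for all $a$ at once. By concavity, $\hat g\ge\frac1N\sum_tg_t$. The failure probabilities sum to less than $\delta$, and Lemma A.1 completes the proof. $\square$

## B Proof of Proposition 3.2

The plan is to turn the optimality condition of (2) into a rotationally symmetric instance. In this section $\mathbb E$ denotes expectation over $r\sim\nu$, and $\Phi(\lambda)=\beta\lambda+\mathbb EG(\lambda r)$.

**Lemma B.1.** *There are $[0,1]$-valued functions $u(r)$ and $s(r)$ such that, with the convention $0/0=0$,*
$$\mathbb E\Big[\frac{ur}{\beta s}+(1-u)r\Big]\le1\qquad\text{and}\qquad\mathbb E[u(1-s)]\ge V(\nu,\beta). \tag{15}$$
*If $\beta>0$ and $r\equiv\rho\in(0,1)$, one can take $s=\min\{\rho/\beta,\zeta\}$.*

*Proof.* Suppose first that $\beta>0$ and $0<\mathbb Er<1$. The function $\Phi$ is convex, its right derivative at $0$ is $-\infty$, and $\Phi(\lambda)\ge\beta\lambda(1-\mathbb Er)\to\infty$. So it has a minimizer $\lambda>0$.

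The derivative of $G(\lambda r)$ in $\lambda$ is $-\sqrt{r/\lambda}$ when $\lambda r<\zeta^2$, and $-\beta r$ when $\lambda r>\zeta^2$. By dominated convergence, one-sided derivatives pass through $\mathbb E$. Zero lies between the two one-sided derivatives of $\Phi$ at $\lambda$. Hence there is a function $u$, equal to $1$ for $\lambda r<\zeta^2$, to $0$ for $\lambda r>\zeta^2$, and to some value in $[0,1]$ at equality, with
$$\mathbb E\big[u\sqrt{r/\lambda}+\beta(1-u)r\big]=\beta. \tag{16}$$
Put $s=\min\{\sqrt{\lambda r},\zeta\}$. Dividing (16) by $\beta$ gives the first relation in (15). Multiplying (16) by $\lambda$ gives $\beta\lambda=\mathbb E[us+(1-u)\beta\lambda r]$, and so
$$V(\nu,\beta)=\beta\lambda+\mathbb E\big[u(1-2s)-(1-u)\beta\lambda r\big]=\mathbb E[u(1-s)].$$
The value of $s$ for a point mass was computed before (3).

In the remaining cases take $u=\mathbf 1\{r=0\}$ and $s=0$. The first relation then reads $\mathbb Er\le1$. If $\mathbb Er=0$, then $V\le\Phi(0)=1=\mathbb Eu$. If $\beta=0$ or $\mathbb Er=1$, then $\Phi(\lambda)=\mathbb E[G(\lambda r)+\beta\lambda r]$. This tends to $\nu(\{0\})=\mathbb Eu$ as $\lambda\to\infty$, by bounded convergence. $\square$

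*Proof of Proposition 3.2.* For an angle $\omega$, let
$$h_\omega(x)=\mathbf 1\{x_1\cos\omega+x_2\sin\omega+x_3\ge0\}.$$
Every $h_\omega$ contains the points $e_r=(0,0,1+r)$, and none contains $o=(0,0,-1)$. For each $r\ge0$, let
$$C_r=\{(1+r)(\cos\theta,\sin\theta,y_r):\theta\in\mathbb R\}.$$
Choose $y_r\in[-1,1]$ so that each $h_\omega$ cuts from $C_r$ an arc of relative length $\beta s(r)$. An arc of length zero is a single point. These circles and points are pairwise disjoint.

Define the distributions as follows.

- $Q_\omega$ places mass $u\,\nu(dr)$ uniformly on the arc of $C_r$ inside $h_\omega$, and mass $(1-u)\,\nu(dr)$ on $e_r$.
- $\mathbb P_{\rm out}$ places mass $\frac{ur}{\beta s}\,\nu(dr)$ uniformly on $C_r$, mass $(1-u)r\,\nu(dr)$ on $e_r$, and the rest on $o$. This is possible by (15).
- Let $M$ be the measure placing mass $u\,\nu(dr)$ uniformly on $C_r$. Set $\mathbb P_{\rm in}=tM+(1-t\,\mathbb Eu)\delta_o$, where $t=\alpha/\max\{\mathbb E[us],\alpha\,\mathbb Eu\}$.

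If $\mathbb Eu=0$, take $t=0$. Then $V\le0$ and the bound is trivial. Otherwise $t\,\mathbb Eu\le1$, so $\mathbb P_{\rm in}$ is a probability measure.

The restriction of $\mathbb P_{\rm out}$ to $h_\omega$ is $r\cdot Q_\omega$, and $Q_\omega$ is carried by $h_\omega$. Hence $Q_\omega$ has profile $\nu$. It is $a$-detectable because
$$\mathbb E_{\rm in}h_\omega=t\beta\,\mathbb E[us]\le\alpha\beta=a.$$

Averaging the circle part of $Q_\omega$ over $\omega$ gives $M$. Any feasible detector has $\int g\,dM\le\alpha/t$. Therefore
$$\mathbb E_\omega\,\mathrm{FPR}_{Q_\omega}(g)\ge\mathbb Eu-\frac\alpha t=\min\big\{\mathbb E[u(1-s)],\ (1-\alpha)\,\mathbb Eu\big\}\ge(1-\alpha)V(\nu,\beta).$$

Finally, let $r\equiv\rho\ge a$. If $a=0$ or $\rho=1$, then $v(\rho,\beta)=0$. Otherwise $s=\min\{\rho\alpha/a,\zeta\}\ge\alpha$. The minimum above is then its first term, which is at least $v(\rho,\beta)$. $\square$

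## C Proof of Proposition 3.3

**The algorithm.** Let $\psi$ equal $1$ on $[0,1]$, equal $0$ on $[1+\xi,\infty)$, and be linear in between. Set
$$\gamma=\xi^2/20,\qquad T=\big\lceil40(2+\ln(1/\alpha))/\xi^3\big\rceil,\qquad S_1=0.$$
Round $t\le T$ uses the marked detector $(g_t,u_t)=(\min\{1,S_t\},\psi(S_t))$ and proceeds as follows.

1. Draw $C(d+\ln(T/\delta))/\xi^2$ fresh points from each of $\mathbb P_{\rm in}$ and $\mathbb P_{\rm wild}$. Let $b_h$ be $\xi$ plus the empirical ID mean of $h$. Let $\widehat W_p(h)$ be the empirical version of $W_p(X^t_{h,b_h})$. It is affine in the sample values of $h$, so one oracle call maximizes it.
2. Let $p_t$ be the smallest $p\in\{0,\xi,\dots,1\}$ with $\max_h\widehat W_p(h)\le3\xi$. If there is none, let $p_t=1+\xi$. If $p_t=0$, stop.
3. Let $h_t$ maximize $\widehat W_{p_t-\xi}$, and set $S_{t+1}=(1-\gamma b_{h_t})S_t+\gamma\alpha h_t$.

The output is $g_t$ from a round with the smallest $p_t$. The stated oracle, sample and time bounds are immediate.

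**Estimation.** We have $X^t_{h,b}=hF_t-bu_t$, where $F_t$ and $u_t$ take values in $[0,1]$ and are fixed before round $t$. By (F3) and Hoeffding's inequality, with probability at least $1-\delta$, in all rounds and for all $h$ and $p$,
$$\mathbb E_{\rm in}h\le b_h\le\mathbb E_{\rm in}h+2\xi,\qquad|\widehat W_p(h)-W_p(X^t_{h,b_h})|\le\xi.$$
Assume this event. Then $b_h\le1.1$. By induction $S_t\ge0$ and $\mathbb E_{\rm in}S_t\le\alpha$, so Lemma A.2 applies.

**Some round has $p_t<\pi+\xi$.** Suppose not. In every round, $X=X^t_{h_t,b_{h_t}}$ then satisfies $W_{p_t-\xi}(X)>2\xi$ with $p_t-\xi\ge\pi$. By (10) and Lemma A.2, $\pi\,\mathbb E_{\rm out}X>2\xi$. In particular $\mathbb E_{\rm out}X>2\xi$.

Define a smoothed logarithm $U$ by $U(0)=0$ and
$$U'(s)=\frac{\psi(s)}{\max\{\min\{s,1\},\alpha'\}}.$$
Then $0\le U<2+\ln(1/\alpha)$. The derivative $U'$ is $(1/\xi)$-Lipschitz, because $\xi\le\alpha^2$. Also $sU'(s)\le(1+\xi)\psi(s)$, and hence
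$$U'(S_t)(S_{t+1}-S_t)\ge\gamma(X-1.1\,\xi).$$
Where $S_t\le3$ we have $|S_{t+1}-S_t|\le4\gamma$. Where $S_t>3$, the function $U$ is constant between $S_t$ and $S_{t+1}$. Taylor's inequality therefore gives
$$\mathbb E_{\rm out}U(S_{t+1})-\mathbb E_{\rm out}U(S_t)\ge0.9\,\gamma\xi-\frac{8\gamma^2}\xi=\frac{\xi^3}{40}.$$
After $T$ rounds this contradicts the bound on $U$.

**The certificate.** The selected round thus has $p_t<\pi+\xi$, and so $p_t\le1$. Hence $W_{p_t}(X^t_{h,b_h})\le4\xi$ for all $h$. By (10) and Lemma A.2, $\pi\,\mathbb E_{\rm out}X^t_{h,b_h}\le5.1\,\xi$. If $\mathbb E_{\rm in}h\le a$, then $b_h\le a+2\xi$, so
$$\mathbb E_{\rm out}X^t_{h,a}\le\frac{5.1\,\xi}\pi+2\xi\le\frac{8\xi}\pi.$$
This is (5) for a single marked detector with $\varepsilon=8\xi/(\alpha\pi)$. Lemma A.1 completes the proof. $\square$
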